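\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ldo}{L_{\rm do}}
\newcommand{\Lobs}{L_{\rm obs}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\title{Causal Regularization without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janzing (2019) bounded the gap between the interventional and the observational loss of non-linear regression, assuming that the confounder acts through a coefficient vector drawn uniformly from a sphere. We remove this symmetry. The confounding term may be any function of the hidden sources, drawn from any distribution under which its correlation with each fixed variable has small moments. For every function class we determine \emph{exactly} the largest probability with which causal generalization can then fail. The result contains Janzing's bound with its exponential confidence, covers infinite-dimensional classes, and yields a bound in which the assumed moment is the only unobserved quantity. For even moments, the failure probability is characterized by an integer-valued dimension, without logarithmic factors.

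Further, for every compact, convex and symmetric class we construct a regression method that needs no estimate of the strength of confounding. Its causal error is minimax optimal up to universal constants at all confidence levels, as long as this error is smaller than the confounding term itself.
\end{abstract}

\section{Introduction}

A function $f$ that predicts a target $Y$ well from observed values of $X=(X_1,\dots,X_d)$ may predict it badly once $X$ is set by an intervention, because part of the dependence can come from a hidden common cause $Z$ \cite{Pearl}. More data do not cure this. Janzing \cite{Janzing}, building on \cite{JS}, showed that restricting the function class can nevertheless help. In his model,
\begin{equation}\label{eq:model}
Z\to X\to Y',\qquad Y=Y'+W,
\end{equation}
where the confounding term $W$ is a function of $Z$ with variance $V$. Let $g(x):=\Exp[Y'|X=x]$ be the causal regression function. Write $\Lobs(f)$ and $\Ldo(f)$ for the mean squared error of $f$ under the observational and the interventional distribution, and put $\Delta(f):=\Ldo(f)-\Lobs(f)$.

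\paragraph{Scenario 1: rotation invariant confounding}
Here $Z$ consists of $\ell$ sources with $\Sigma_{ZZ}=I$, and $W=Zc$ with $c$ uniform on the sphere of radius $\sqrt V$. Suppose that $(f-g)(X)$ has standard deviation at most $b$ for all $f\in\cF$. Let the `correlation dimension' $d_{\rm corr}$ be the dimension of the span of the vectors $\Sigma_{f(X)Z}$, and put $k:=d_{\rm corr}+1$. Theorem~3 of \cite{Janzing} says\footnote{We correct two slips in the version of June 2019. Its Lemma~1 omits the factor $2$ of the mixed terms of a square (compare Lemma~\ref{lem:gap} below), and its Theorem~3 prints the failure probability in place of the success probability.} that, for $\beta>1$,
\begin{equation}\label{eq:janzing}
\Pr\Big\{\sup_{f\in\cF}\Delta(f)>2b\sqrt{V\beta k/\ell}\Big\}\le e^{k(1-\beta+\ln\beta)/2}.
\end{equation}
Janzing attributes the existence of such a bound to the symmetry of the model. He also points out that $\ell$, $b$ and $d_{\rm corr}$ cannot be observed. A further limitation is that $d_{\rm corr}$ can equal $\ell$ even for classes of very smooth functions, in which case \eqref{eq:janzing} is no better than the Cauchy--Schwarz inequality.

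\paragraph{Scenario 2: confounding with small moments}
We let $W=h(Z)$ for a random function $h$, and assume only that the correlation of $W$ with any fixed variable has small moments. In the simplest case its mean square is at most $1/\ell$. This holds in Scenario~1, but also when a \emph{single} source, picked at random, does all the confounding.

Our main result, Theorem~\ref{thm:main}, gives the worst-case failure probability in Scenario~2 exactly, for every class $\cF$ and every finite set of moment assumptions. For the simplest case, let $N(\epsilon)$ be the largest number of uncorrelated variables of variance one, each having covariance above $\epsilon$ with some $(f-g)(X)$, $f\in\cF$. We obtain
\begin{equation}\label{eq:intro}
\min\Big\{1,\frac{N(\epsilon)}{\ell}\Big\}\le
\sup_{\rm models}\Pr\Big\{\sup_{f\in\cF}|\Delta(f)|>2\epsilon\sqrt V\Big\}
\le\frac{N(\epsilon/3)+1}{\ell}.
\end{equation}
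One higher moment gives \eqref{eq:janzing} back with the same constants.

The closest later work concerns linear Gaussian models. Vankadara et al.\ \cite{Vankadara} compute the limiting causal risk of Ridge regression, and Rendsburg et al.\ \cite{Rendsburg} estimate the strength of confounding consistently under rotation invariant priors. Other approaches use a few confounders that act on many predictors \cite{BC}, random perturbations of the sampling distribution \cite{RB}, or several environments \cite{Berarducci}. We know of no earlier version of \eqref{eq:janzing} without symmetry, and of no matching lower bound in that setting.

Several of our tools are borrowed. The duality behind Theorem~\ref{thm:main} is that of sharp Chebyshev inequalities \cite{MO,Isii} and of Pietsch's domination theorem \cite{Pietsch}, and our capacity is a truncated $p$-summing norm. Related norms govern private query release \cite{ENU}, and \cite{LN} compares moments of marginals and of norms in terms of the ambient dimension. The passage to an integer dimension is in the spirit of \cite{TJ} and of Kashin--Tzafriri column selection (see \cite{Tropp}). We prove it with the barrier method of \cite{BSS} and the tensor power idea of \cite{Schechtman}. Counting almost orthogonal functions is familiar from statistical query learning \cite{Blum}.

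Section~\ref{sec:model} states the assumption on the confounder. Section~\ref{sec:main} contains the exact bound, and Section~\ref{sec:dim} evaluates it. Section~\ref{sec:reg} determines the best causal error attainable by any method. Longer proofs are in the appendix.

\section{Generic confounding without rotation invariance}\label{sec:model}

A \emph{model} has two ingredients. The first is a joint distribution of $(Z,X,Y')$ in which $Y'$ has finite variance and is independent of $Z$, given $X$. The variable $Z$ may take values in any standard Borel space. The second is a random function $h$, drawn once for the whole population, such that $W=h(Z)$ has mean zero and variance $V>0$. The symbol $\Exp$ averages over the population, while $\Pr$ and $\EE$ refer to the draw of $h$ and to auxiliary random vectors.

As in \cite{Janzing}, we use the Hilbert space $\cH$ of centred, square integrable functions of $(Z,X,Y')$, with covariance as inner product. It is separable. Let $\cH_X$ be the subspace of functions of $X$. Inside norms and inner products, a square integrable function $f$ stands for $f(X)-\Exp f(X)$. The \emph{direction of confounding} is the random unit vector $u:=W/\sqrt V\in\cH$.

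Under the interventional distribution, $X$ keeps its marginal distribution but is independent of the confounder. Thus, with an independent copy $\tilde Z$ of $Z$,
\[
\Lobs(f)=\Exp[(Y'+h(Z)-f(X))^2],\qquad
\Ldo(f)=\Exp[(Y'+h(\tilde Z)-f(X))^2].
\]

\begin{Lemma}[the gap is linear in the confounder]\label{lem:gap}
We have $\Ldo(f)=\Exp[(Y'-f(X))^2]+V\ge\|f-g\|^2+V$ and
\[
\Delta(f)=2\sqrt V\,\ip{f-g}{u}.
\]
\end{Lemma}
\begin{proof}
Expand both squares. The mixed term vanishes in $\Ldo$. In $\Lobs$ it is $2\Exp[(Y'-f(X))W]$, and conditional independence allows us to replace $Y'$ by $g(X)$. The inequality follows by conditioning on $X$.
\end{proof}

\begin{Definition}[generic confounding]\label{def:generic}
Let $\cP\subset[2,\infty)$ be a non-empty finite set of exponents and $\eta=(\eta_p)_{p\in\cP}$ positive numbers. A model is $\eta$-generic if
\[
\EE|\ip{u}{v}|^p\le\eta_p\qquad\text{for all $p\in\cP$ and all unit vectors $v\in\cH$.}
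\]
\end{Definition}

Only the part of $v$ that is a function of $Z$ matters, so the condition does not restrict how $Z$ acts on $X$. Moreover, for $X=Z$ every such function is of the form $f-g$. By Lemma~\ref{lem:gap}, the definition therefore asks just for causal generalization of \emph{single} functions, in the sense of $p$th moments. Here are three examples.

\paragraph{Isotropic coefficients}
Let $W=Zc$ with $\Sigma_{ZZ}=I$, $\|c\|^2=V$ and $\EE[cc^T]=(V/\ell)I$. Then we can take $\eta_2=1/\ell$. For instance, $c$ may be any fixed vector, however sparse, with its entries randomly permuted and signed.

\paragraph{Coefficients with limited independence}
If the entries of $c$ are $\pm\sqrt{V/\ell}$ with $2r$-wise independent fair signs, we can take
\begin{equation}\label{eq:gauss}
\eta_{2r}=(2r-1)!!\,/\ell^r.
\end{equation}
Indeed, each term in the expansion of the $2r$th moment is at most its Gaussian counterpart. Scenario~1 also satisfies \eqref{eq:gauss}, by \eqref{eq:sphere} in the appendix.

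\paragraph{Non-linear confounding by a random set of sources}
Let $Z$ have finitely many independent components, and let $S$ be a random set containing each index with probability at most $1/\ell$. Let $h$ depend only on the sources in $S$. It may be chosen by an adversary who knows $S$ and the distribution of $(Z,X,Y')$. In the orthogonal decomposition $\Exp[v|Z]=\sum_{A\neq\emptyset}v_A$ of Efron and Stein \cite{ES}, the terms with $A\subseteq S$ sum to $\Exp[v|Z_S]$. Hence $\ip uv^2\le\sum_{A\subseteq S}\|v_A\|^2$, and again we can take $\eta_2=1/\ell$.

\section{Learning theory with an exact causal generalization bound}\label{sec:main}

We measure the richness of a class by the cheapest way of regularizing it.

\begin{Definition}[dictionary and capacity]
A dictionary $\Phi$ is a finite, possibly empty, list of features $\phi_i\in\cH$ with exponents $p_i\in\cP$. Put
\[
\cost(\Phi):=\sum_i\eta_{p_i}\|\phi_i\|^{p_i},\qquad
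Q_\Phi(x):=\sum_i|\ip{\phi_i}{x}|^{p_i},
\]
and define the penalty of $t\in\cH$ by
\[
\|t\|_\Phi:=\sup\{\ip tx:\ \|x\|\le1,\ Q_\Phi(x)\le1\}.
\]
The capacity of a finite set $T\subset\cH$ at scale $\epsilon>0$ is
\[
C_\eta(T,\epsilon):=\inf\{\cost(\Phi):\ \|t\|_\Phi\le\epsilon\text{ for all }t\in T\}.
\]
For infinite $T$ we take the supremum over its finite subsets. If $\cP=\{p\}$, we write $C_\eta=\eta_pD_p$, so that $D_p(T,\epsilon)$ does not depend on $\eta_p$.
\end{Definition}

Projecting the features onto the span of a finite set $T$ increases neither the cost nor the penalties on $T$. So the capacity depends only on the inner products within $T$. When all exponents equal $p$ and $1/p+1/q=1$, the penalty takes the familiar form
\begin{equation}\label{eq:primal}
\|t\|_\Phi=\min_a\Big\{\|a\|_q+\Big\|t-\sum_ia_i\phi_i\Big\|\Big\}.
\end{equation}
Here `$\le$' is H\"older's inequality. For `$\ge$', extend the functional $((\ip{\phi_i}{x})_i,x)\mapsto\ip tx$ to $\ell_p\oplus_\infty\cH$ by the Hahn--Banach theorem. Thus $p=2$ corresponds to Ridge, and large $p$ approaches Lasso.

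\begin{Theorem}[exact causal generalization bound]\label{thm:main}
Fix $P_{X,Y'}$, any class $\cF$ of square integrable functions, and $V,\eta,\epsilon$. The supremum over all $\eta$-generic models with these data satisfies
\begin{equation}\label{eq:main}
\sup_{\rm models}\Pr\Big\{\sup_{f\in\cF}|\Delta(f)|>2\epsilon\sqrt V\Big\}
=\min\{1,\ C_\eta(\cF-g,\epsilon)\}.
\end{equation}
The value is the same if $|\Delta(f)|$ is replaced by $\Delta(f)$ and only models with finitely many sources, $\Sigma_{ZZ}=I$ and $W=Zc$ are admitted.

In the upper bound for a given model, $\cF-g$ may be replaced by its orthogonal projection onto any closed subspace that contains $u$ almost surely.
\end{Theorem}

The upper bound rests on Markov's inequality for $Q_\Phi(u)$. The equality says that no other argument based on the same moments, chaining included, can improve it for any class.

\begin{Corollary}[Janzing's bound from one moment]\label{cor:janzing}
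In Scenario~1, let $c$ have an arbitrary distribution on the sphere of radius $\sqrt V$. Consider the event $\sup_\cF|\Delta(f)|>2b\sqrt{V\beta k/\ell}$.
\begin{enumerate}
\item[(a)] If $\EE[cc^T]=(V/\ell)I$, its probability is at most $1/\beta$.
\item[(b)] If \eqref{eq:gauss} is a valid moment bound for the single value $r=\lceil(\beta-1)k/2\rceil$, its probability is at most $e^{k(1-\beta+\ln\beta)/2}$.
\end{enumerate}
\end{Corollary}

A dictionary in $\cH_X$ can be chosen from $P_X$ alone. This lets us eliminate $b$, $d_{\rm corr}$, $V$ and $g$.

\begin{Corollary}[observable bound]\label{cor:obs}
Fix a dictionary $\Phi$ in $\cH_X$, an exponent $p\in\cP$ and $0<\tau<1$. In every $\eta$-generic model, with probability at least $1-\cost(\Phi)-\eta_p\tau^{-p}$, all square integrable $f$ satisfy
\[
\sqrt{\Ldo(f)}\le\frac{\sqrt{\Lobs(f)}+2\|f\|_\Phi+2\tau\|f\|}{1-\tau}.
\]
\end{Corollary}
\begin{proof}
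By Markov's inequality, $Q_\Phi(u)\le1$ and $|\ip gu|\le\tau\|g\|$ hold together with the stated probability. Put $A:=\|f\|_\Phi+\tau\|f\|$. On this event, Lemma~\ref{lem:gap} gives
\[
\Delta(f)\le2\sqrt V\,(A+\tau\|f-g\|)\le2A\sqrt{\Ldo(f)}+\tau\Ldo(f).
\]
If $\Ldo(f)\le\Lobs(f)$ there is nothing to prove. Otherwise divide $(1-\tau)\Ldo(f)\le\Lobs(f)+2A\sqrt{\Ldo(f)}$ by $\sqrt{\Ldo(f)}$.
\end{proof}

For standardized predictors, take $\phi_j=X_j/\lambda$ with $\lambda=(d\eta_p/\delta)^{1/p}$. The cost is $\delta$, and $\|Xa\|_\Phi\le\lambda\|a\|_q$. Up to the terms in $\tau$, the objective of square-root Ridge or Lasso regression \cite{BCW} thus bounds the root of the interventional loss. Bounds of this shape are known for ordinary generalization under Gaussian designs \cite{Zhou}.

One might hope to estimate $\Ldo$ better by correcting $\Lobs$ with other features of the observed distribution. The next result limits what this can gain.

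\begin{Theorem}[corrections of the observational loss]\label{thm:nocorr}
Fix $P_X,\cF,V,\eta,\epsilon$ and $0<\delta<\min\{1,C_\eta(\cF,\epsilon)\}$. For every rule that computes numbers $(\hat L(f))_{f\in\cF}$ from $P_{X,Y}$, there is an $\eta$-generic model with $\|g\|^2\le V$ in which
\[
\Pr\Big\{\sup_{f\in\cF}|\hat L(f)-\Ldo(f)|>\epsilon\sqrt V\Big\}\ge\delta/4.
\]
\end{Theorem}

Adding the feature $g/\epsilon$ to a dictionary shows $C_\eta(\cF-g,2\epsilon)\le C_\eta(\cF,\epsilon)+\eta_p(\|g\|/\epsilon)^p$. So the uncorrected loss is optimal apart from constants and this term for the single function $g$.

\section{A scale-sensitive replacement for the correlation dimension}\label{sec:dim}

The capacity is defined by an optimization over dictionaries. We now show that it can be found by counting.

\begin{Definition}[source dimension]
For $T\subset\cH$, let $N_p(T,\epsilon)$ be the supremum of all $n$ for which there are $t_1,\dots,t_n\in T$, not necessarily distinct, and $e_1,\dots,e_n\in\cH$ with
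\[
\ip{t_j}{e_j}>\epsilon\ \text{ for all }j,\qquad
\sum_{j=1}^n|\ip{e_j}{v}|^p\le\|v\|^p\ \text{ for all }v\in\cH.
\]
\end{Definition}

For $p=2$, the second condition says that the $e_j$ can be made orthonormal by adding noise independent of all given variables. Hence $N_2(\cF-g,\epsilon)$ is the number $N(\epsilon)$ of the introduction.

\begin{Theorem}[capacity and source dimension]\label{thm:dim}
For every even $p$, every $T\subset\cH$ and every $\epsilon>0$,
\[
N_p(T,\epsilon)\le D_p(T,\epsilon)\le N_p(T,8^{-1/p}\epsilon)+1.
\]
Consequently \eqref{eq:intro} holds. For integer $\ell$, its lower bound is realized with exactly $\ell$ sources, $\Sigma_{ZZ}=I$ and $W=\sqrt V Z_J$ for a uniformly random index $J$.
\end{Theorem}

For failure probability $\delta<1$, it is therefore necessary that $\ell\ge N(\epsilon)/\delta$ and sufficient that $\ell\ge(N(\epsilon/3)+1)/\delta$.

\paragraph{Non-parametric classes}
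Let $w_k:=\inf_{\dim E\le k}\sup_{t\in T}{\rm dist}(t,E)$ be the Kolmogorov widths of a bounded set $T$, and put $\epsilon_n:=\inf\{\epsilon:D_2(T,\epsilon)\le n\}$. For $T=\cF-g$, $\eta_2=1/\ell$ and $n=\delta\ell$, Theorem~\ref{thm:main} identifies $2\epsilon_n\sqrt V$ as the best bound on the gap at confidence $1-\delta$.

\begin{Corollary}[rates from linear approximation]\label{cor:width}
For every integer $n\ge1$,
\[
\max\Big\{w_n,\frac{w_0}{\sqrt{n+1}}\Big\}\le\epsilon_n\le
\inf_{J\ge0}\Big\{w_{2^J-1}+\sqrt{\frac2n}\sum_{0\le j<J}2^{j/2}w_{2^j-1}\Big\}.
\]
In particular, $\epsilon_n\to0$ if and only if $T$ is totally bounded. If $w_k\asymp(k+1)^{-\alpha}$ with $0<\alpha\ne1/2$, then $\epsilon_n\asymp n^{-\min\{\alpha,1/2\}}$.
\end{Corollary}

For $X$ uniform on the $d$-dimensional torus, a Sobolev ball of smoothness $s$ has $\alpha=s/d$. If $s>d/2$, the gap is of order $\ell^{-1/2}$, although $d_{\rm corr}$ can equal $\ell$.

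\paragraph{Ridge versus Lasso}
Let $X_1,\dots,X_d$ be orthonormal and $\epsilon<1$. Then
\begin{equation}\label{eq:lasso}
\{X_1,\dots,X_d\}\subseteq T\subseteq\{Xa:\|a\|_q\le1\}
\quad\Longrightarrow\quad D_p(T,\epsilon)=d/\epsilon^p.
\end{equation}
The features $X_j/\epsilon$ give the upper bound. Conversely, suppose $\|X_j\|_\Phi\le\epsilon$ for all $j$, and let $\epsilon<\epsilon'\le1$. Then $Q_\Phi(\epsilon'X_j)>1$. Summing over $j$ and using Bessel's inequality gives $d<\epsilon'^p\sum_i\|\phi_i\|^p$.

With second moments only, the $\ell_1$ ball is thus exactly as hard as the $\ell_2$ ball. A class of $d$ functions can require $d$ sources, so its log-cardinality does not control the gap. If instead \eqref{eq:gauss} holds for an even $p\ge\ln(d/\delta)$, then \eqref{eq:lasso} bounds the gap of the $\ell_1$ ball by $2e\sqrt{Vp/\ell}$ at confidence $1-\delta$.

\section{Optimal regularization without estimating confounding}\label{sec:reg}

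Now suppose that the centred causal function $g$ lies in $\cF\subset\cH_X$, and that we want to recover it from $P_{X,Y}$. Its mean is the observed number $\Exp Y$. With this intercept, the excess interventional loss of an estimate $\hat f$ is $\|\hat f-g\|^2$. The algorithm ConCorr of \cite{Janzing} selects the amount of regularization from an estimate of the strength of confounding. When $\cF$ is known, such an estimate is not needed.

\begin{Definition}[local source dimension]
For compact $\cF\subset\cH_X$, let $M_p(\cF,\epsilon)$ be the largest $n$ for which there are $f_1,\dots,f_n\in\cF$ of norm $\epsilon$, not necessarily distinct, with
\[
\sum_{j=1}^n|\ip{f_j}{v}|^p\le8\epsilon^p\|v\|^p\qquad\text{for all }v.
\]
\end{Definition}

This number is finite by compactness, since only boundedly many $f_j$ can lie within $\epsilon/2$ of one function of norm $\epsilon$.

\begin{Theorem}[minimax causal error]\label{thm:minimax}
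Fix $P_X$, an even $p$, and a non-empty, compact, convex class $\cF=-\cF\subset\cH_X$. Let $\cP=\{p\}$ and
\[
\kappa(\epsilon):=\eta_pV^{p/2}M_p(\cF,\epsilon)/\epsilon^p.
\]
\begin{enumerate}
\item[(a)] There is a rule $P_{X,Y}\mapsto\hat f\in\cF$, not depending on $\eta_p$, $V$ or $\epsilon$, such that every $\eta$-generic model with $g\in\cF$ satisfies
\[
\Pr\{\|\hat f-g\|\ge4\epsilon\}\le2\kappa(\epsilon)\qquad\text{for all }\epsilon>0.
\]
\item[(b)] For all $\eta_p$, $V$ and $0<\epsilon\le\sqrt V$, and every rule, there is an $\eta$-generic model with $g\in\cF$ in which
\[
\Pr\{\|\hat f-g\|\ge\epsilon/2\}\ge\tfrac14\min\{1,\kappa(\epsilon)/9\}.
\]
\end{enumerate}
\end{Theorem}

If $\cF$ lies in a $k$-dimensional space, taking traces gives $M_2\le8k$. For $\eta_2=1/\ell$, the excess interventional loss is then at most $256\,Vk/(\delta\ell)$ with probability $1-\delta$. This decays like $k/\ell$, whereas \eqref{eq:janzing} decays like $\sqrt{k/\ell}$. For the $\ell_1$ ball over $d$ orthonormal predictors, $M_2=8d$ when $\epsilon\le1$. Under second moments, therefore, no method profits from its sparsity structure.

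Under Gaussian noise, the analogous minimax problem is governed by local metric entropy \cite{Neykov}. Local entropy also appears for heavy-tailed noise when many independent observations are available \cite{Peng}. Here the confounder is drawn only once, and the number of almost orthogonal functions takes the place of the entropy.

\section{What does symmetry contribute?}

The rate $\sqrt{k/\ell}$ in \eqref{eq:janzing} needs only second moments. Symmetry supplies higher moments, which give exponential confidence and make Lasso preferable to Ridge. Theorem~\ref{thm:main} states exactly what any finite set of moments guarantees.

Some unobservable assumption has to remain. Any $P_{X,Y}$ with non-constant $X$ arises from $Z=X$, $W=\lambda\psi(X)$ and $Y'=Y-W$ with a unit vector $\psi\in\cH_X$, and then $\Ldo\ge\lambda^2$ is as large as we like. Like Theorem~3 of \cite{Janzing}, our results concern additive confounding, squared loss and the population limit. Theorems~\ref{thm:dim} and \ref{thm:minimax} are proved for even $p$ only, and we do not claim that optimal dictionaries can be computed efficiently.

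\section{Appendix}

\subsection{Dictionaries and harmful confounders}

\begin{Lemma}[alternative]\label{lem:alt}
Let $K\subset\cH$ be non-empty and totally bounded, and let $0<\delta<\delta'$. At least one of the following holds.
\begin{enumerate}
\item[(i)] Some dictionary of cost at most $\delta'$ has $Q_\Phi>1$ on $K$.
\item[(ii)] Some finitely supported random vector $x\in K$ has $\EE|\ip xv|^p\le\eta_p/\delta$ for all $p\in\cP$ and all unit $v$.
\end{enumerate}
\end{Lemma}
\begin{proof}
We use the minimax theorem \cite{Fan} in the following form. If $A$ is a compact convex set, $B$ is a convex set, and a real function on $A\times B$ is affine in each argument and continuous in the first, then $\min_A\sup_B=\sup_B\min_A$.

Let $A$ consist of the probability measures $\mu$ on the compact closure $\bar K$, with the weak topology. Let $B$ consist of the finitely supported probability measures $\nu$ on pairs $(v,p)$ with $\|v\|=1$ and $p\in\cP$. Let $\gamma$ be the common value for the function
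\[
(\mu,\nu)\mapsto\iint\frac{|\ip xv|^p}{\eta_p}\,d\mu(x)\,d\nu(v,p).
\]

If $\gamma>1/\delta'$, some $\nu$ with weights $\nu_i$ at $(v_i,p_i)$ has $\sum_i\nu_i|\ip{x}{v_i}|^{p_i}/\eta_{p_i}>1/\delta'$ for all $x\in K$. The features $\phi_i=(\delta'\nu_i/\eta_{p_i})^{1/p_i}v_i$ give (i).

Otherwise some $\mu$ on $\bar K$ has all its marginal $p$th moments at most $\eta_p/\delta'$. Move each point of $\bar K$ to a nearest point of a finite $\rho$-net contained in $K$. The $L_p$ norm of each $\ip xv$ changes by at most $\rho$. Since $\cP$ is finite and $\delta<\delta'$, a small $\rho$ gives (ii).
\end{proof}

\begin{Lemma}[harmful directions]\label{lem:harm}
If $0<\delta<C_\eta(T,\epsilon)$, there is a finitely supported random vector $x\in{\rm span}\,T$ with $\|x\|\le1$ and $\sup_{t\in T}\ip tx>\epsilon$, such that $\EE|\ip xv|^p\le\eta_p/\delta$ for all $p\in\cP$ and all unit $v$.
\end{Lemma}
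\begin{proof}
We may assume that $T$ is finite. Choose $\delta<\delta'<C_\eta(T,\epsilon)$, and put $E:={\rm span}\,T$ and
\[
K:=\{x\in E:\ \|x\|\le1,\ \max_{t\in T}\ip tx>\epsilon\}.
\]
This set is non-empty, since otherwise the empty dictionary would give capacity zero.

Suppose that (i) of Lemma~\ref{lem:alt} holds. Projecting the features onto $E$ preserves (i). Then, whenever $\|x\|\le1$ and $Q_\Phi(x)\le1$, the projection of $x$ onto $E$ has the same value of $Q_\Phi$ and so lies outside $K$. Hence $\|t\|_\Phi\le\epsilon$ on $T$, contradicting $\delta'<C_\eta(T,\epsilon)$. Thus (ii) holds.
\end{proof}

\begin{Lemma}[realizing a direction by sources]\label{lem:real}
Fix $P_{X,Y'}$ and $V$. Let $\xi$ be a finitely supported random vector in the unit ball of $\cH_X$ with $\sup_{\|v\|=1}\EE|\ip\xi v|^p<\eta_p$ for all $p\in\cP$. Then there is an $\eta$-generic model with finitely many sources, $\Sigma_{ZZ}=I$ and $W=Zc$, in which
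\[
u=\xi+\sqrt{1-\|\xi\|^2}\;G.
\]
Here, for each draw of $c$, the variable $G$ is standard normal and independent of $(X,Y')$.
\end{Lemma}
\begin{proof}
Let $\psi_1,\dots,\psi_k$ be an orthonormal basis of the span of the support of $\xi$. Let $G_1,\dots,G_m$ be independent standard normal variables, independent of $(X,Y')$, and put
\[
Z:=(\psi_1(X),\dots,\psi_k(X),G_1,\dots,G_m).
\]
Then $\Sigma_{ZZ}=I$, and $Y'$ is independent of $Z$ given $X$. So the joint distribution factorizes as $P_ZP_{X|Z}P_{Y'|X}$, as \eqref{eq:model} requires.

Take $G:=G_J$, where the uniform index $J$ is drawn along with $\xi$, independently of it. Then $u$ is a linear combination of the sources and has norm one. For unit $v$ we have $\sum_j|\ip{G_j}{v}|^p\le1$, so Minkowski's inequality gives
\[
(\EE|\ip uv|^p)^{1/p}\le(\EE|\ip\xi v|^p)^{1/p}+m^{-1/p}.
\]
The model is therefore $\eta$-generic for large $m$.
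\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Upper bound.} Let $T$ be $\cF-g$ or its projection. By Lemma~\ref{lem:gap}, the event in \eqref{eq:main} is $\{\sup_T|\ip tu|>\epsilon\}$. Suppose first that $T$ is finite and $\|t\|_\Phi\le\epsilon$ on $T$. Since $\|u\|=1$ and $Q_\Phi$ is even, the event implies $Q_\Phi(u)>1$. Its probability is thus at most $\EE Q_\Phi(u)\le\cost(\Phi)$. Take the infimum over $\Phi$. For general $T$, separability makes the event an increasing union of the corresponding events for a sequence of finite subsets.

\emph{Lower bound.} Let $0<\delta<\delta_1<\min\{1,C_\eta(\cF-g,\epsilon)\}$. Apply Lemma~\ref{lem:harm} with $\delta_1$ to obtain $x\in\cH_X$. Let $\xi=x$ with probability $\delta$ and $\xi=0$ otherwise. Its marginal moments are at most $\eta_p\delta/\delta_1<\eta_p$. In the model of Lemma~\ref{lem:real} we have $\Delta(f)=2\sqrt V\ip{f-g}{\xi}$. Hence $\sup_\cF\Delta(f)>2\epsilon\sqrt V$ with probability $\delta$. \qed

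\subsection{Proof of Corollary~\ref{cor:janzing}}

For $\theta$ uniform on the unit sphere of a $k$-dimensional space $E$,
\begin{equation}\label{eq:sphere}
\EE\ip\theta x^{2r}=m_{k,r}\|x_E\|^{2r},\qquad
m_{k,r}:=\frac{(2r-1)!!}{k(k+2)\cdots(k+2r-2)},
\end{equation}
where $x_E$ is the projection onto $E$. We use this identity as in the computation of $p$-summing norms of Euclidean spaces \cite{Gordon}. By Carath\'eodory's theorem in the space of polynomials on $E$ of degree $2r$, the left side equals a finite convex combination $\sum_i\nu_i\ip{\theta_i}{x}^{2r}$ with unit vectors $\theta_i\in E$. The features $(b/\epsilon)(\nu_i/m_{k,r})^{1/(2r)}\theta_i$ have $Q_\Phi(x)=(b\|x_E\|/\epsilon)^{2r}$. So every subset $T$ of the ball of radius $b$ in $E$ satisfies
\[
D_{2r}(T,\epsilon)\le(b/\epsilon)^{2r}/m_{k,r}.
\]
This bound increases with $k$.

The projection of $\cF-g$ onto the span of the sources lies in such a ball, of dimension at most $k=d_{\rm corr}+1$. With $\epsilon^2=b^2\beta k/\ell$ and \eqref{eq:gauss}, Theorem~\ref{thm:main} bounds the failure probability by
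\[
\prod_{i=0}^{r-1}\frac{k+2i}{\beta k}.
\]
The case $r=1$ is (a). For (b), put $R:=(\beta-1)k/2$. The function $s\mapsto\ln\frac{k+2s}{\beta k}$ is increasing and non-positive on $[0,R]$. Its value at an integer $0\le i<R$ is therefore at most its integral over $[i,\min\{i+1,R\}]$. So the logarithm of the product is at most
\[
\int_0^R\ln\frac{k+2s}{\beta k}\,ds=\frac k2(1-\beta+\ln\beta).
\]
This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:nocorr}}\label{app:swap}

We first describe a construction in which the causal effect and the confounding can be exchanged. Let $\xi$ satisfy the assumptions of Lemma~\ref{lem:real} and have the same distribution as $-\xi$. Let $\xi'$ be an independent copy. For each value of $\xi'$, put
\[
Y':=\sqrt V\big(\xi'(X)+\sqrt{1-\|\xi'\|^2}\;G'\big)
\]
with independent standard normal noise $G'$, and apply Lemma~\ref{lem:real} to $\xi$. This gives an $\eta$-generic model with $g=\sqrt V\xi'$. Given $X$, the target $Y$ is normal with mean $\sqrt V(\xi+\xi')(X)$ and variance $V(2-\|\xi\|^2-\|\xi'\|^2)$. Thus the pairs $(\xi,\xi')$ and $(\xi',\xi)$ produce the same $P_{X,Y}$.

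Suppose that, on an event of probability at least $\pi$, no output is successful for both pairs. Since the pairs are equally likely, every rule then fails with probability at least $\pi/2$. This also holds conditionally on some value of $\xi'$, that is, in one fixed model.

To prove the theorem, take $x$ from Lemma~\ref{lem:harm} for $T=\cF$ and some $\delta_1$ with $\delta<\delta_1<C_\eta(\cF,\epsilon)$. Let $\xi=\pm x$, with a fair sign, with probability $\delta$, and let $\xi=0$ otherwise. By Lemma~\ref{lem:gap},
\[
\Ldo(f)=\Exp[f(X)^2]+2V-2\sqrt V\ip{f}{\xi'}.
\]
If $\xi'\neq0$, choose $f\in\cF$ with $|\ip f{\xi'}|>\epsilon$. By the symmetry of $\xi$, we have $|\ip f{\xi'-\xi}|>\epsilon$ with conditional probability at least $1/2$. In that case the values of $\Ldo(f)$ for the two pairs differ by more than $2\epsilon\sqrt V$. We can therefore take $\pi=\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

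The main step replaces a distribution by $n$ of its support points, with a loss that does not depend on the dimension.

\begin{Lemma}[selection]\label{lem:select}
Let $p$ be even and $n\ge1$ an integer. Let $x$ be a finitely supported random vector with $0<\|x\|\le1$ and $\EE\ip xv^p\le\|v\|^p/n$ for all $v$. Then there are support points $x_1,\dots,x_n$, not necessarily distinct, with $\sum_j\ip{x_j}{v}^p\le8\|v\|^p$ for all $v$.
\end{Lemma}
\begin{proof}
We work in the finite-dimensional span of the support. Put
\[
z:=x^{\otimes p/2},\qquad B:=I+n\,\EE[zz^T],\qquad y:=B^{-1/2}z,\qquad S:=\EE[yy^T].
\]
Then $\tr S\le1$ and $0\ne S\preceq I/n$. For a symmetric matrix $A\prec UI$, define
\[
\Psi(U,A):=\tr\big(S(UI-A)^{-1}\big).
\]
We start from $U=2$ and $A=0$, where $\Psi\le1/2$.

Suppose that $A\prec UI$ and $\Psi(U,A)\le1/2$. Put $U':=U+2/n$, $R:=(U'I-A)^{-1}$ and $s:=(2/n)\tr(SR^2)>0$. From $(UI-A)^{-1}-R\succeq(2/n)R^2$ we get
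\[
\EE[y^TRy]=\tr(SR)\le1/2-s.
\]
From $S\preceq I/n$ we get
\[
\EE[y^TRSRy]=\tr(SRSR)\le\tr(RSR)/n=s/2.
\]
So some support point satisfies $y^TRy+y^TRSRy/s<1$. In particular $y^TRy<1$, which means $A+yy^T\prec U'I$. The Sherman--Morrison formula gives
\[
\Psi(U',A+yy^T)=\tr(SR)+\frac{y^TRSRy}{1-y^TRy}\le\frac12.
\]

After $n$ such steps we have $\sum_jy_jy_j^T\prec4I$, that is, $\sum_jz_jz_j^T\prec4B$. Evaluating both quadratic forms at $v^{\otimes p/2}$ yields
\[
\sum_j\ip{x_j}{v}^p\le4\big(\|v\|^p+n\,\EE\ip xv^p\big)\le8\|v\|^p.\qedhere
\]
\end{proof}

We turn to the theorem, normalizing $\eta_p=1$ so that $C_\eta=D_p$. Let $(t_j,e_j)_{j\le n}$ be as in the definition of $N_p(T,\epsilon)$. Taking $v=e_j$ shows $\|e_j\|\le1$. If $\|t_j\|_\Phi\le\epsilon$ for all $j$, then $Q_\Phi(e_j)>1$ for all $j$. Summing gives
\[
n\le\sum_i\sum_j|\ip{\phi_i}{e_j}|^p\le\sum_i\|\phi_i\|^p.
\]
Hence $N_p(T,\epsilon)\le D_p(T,\epsilon)$.

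Conversely, let $n$ be a positive integer below $D_p(T,\epsilon)$. Apply Lemma~\ref{lem:harm} with $\delta=n$, and then Lemma~\ref{lem:select}. The vectors $e_j=8^{-1/p}x_j$ show that $N_p(T,8^{-1/p}\epsilon)\ge n$. This proves the second inequality. Since $8^{-1/2}>1/3$, Theorem~\ref{thm:main} now gives \eqref{eq:intro}.

For the last claim, take $n=\min\{\ell,N_2(\cF-g,\epsilon)\}$ pairs $(t_j,e_j)$. Projecting the $e_j$ onto $\cH_X$ preserves both defining properties. Put $e_j:=0$ for $n<j\le\ell$. The Gram matrix $\Gamma$ of $e_1,\dots,e_\ell$ satisfies $\Gamma\preceq I$. Let $Z_j:=e_j(X)+G_j$, where $G\sim\mathcal N(0,I-\Gamma)$ is independent of $(X,Y')$. Then $\Sigma_{ZZ}=I$ and $\ip{t_j}{Z_j}>\epsilon$ for $j\le n$. With $u=Z_J$, the gap exceeds $2\epsilon\sqrt V$ whenever $J\le n$. \qed

\subsection{Proof of Corollary~\ref{cor:width}}

If $\epsilon<w_n$, choose $t_1,\dots,t_{n+1}\in T$ successively, each at distance more than $\epsilon$ from the span of its predecessors. Their Gram--Schmidt vectors show $N_2(T,\epsilon)\ge n+1$. If $\epsilon<w_0/\sqrt{n+1}$, choose $t\in T$ with $\|t\|>\epsilon\sqrt{n+1}$ and use $n+1$ copies of $t/(\|t\|\sqrt{n+1})$ instead. In both cases $D_2(T,\epsilon)>n$ by Theorem~\ref{thm:dim}.

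For the upper bound, fix $J$ and numbers $\omega_j>w_{2^j-1}$ for $0\le j\le J$. Choose subspaces $E_j$ of dimension at most $2^j-1$ that approximate $T$ within $\omega_j$, so that $E_0=\{0\}$. For $j<J$, let $H_j$ be the orthogonal complement of $E_0+\dots+E_j$ in $E_0+\dots+E_{j+1}$. Then $\dim H_j\le2^{j+1}$. Each $t\in T$ is a sum of components in $H_j$ of norm at most $\omega_j$ and a remainder of norm at most $\omega_J$.

Put $A:=\sum_{j<J}2^{(j+1)/2}\omega_j$ and $\lambda_j^2:=n\,\omega_j2^{-(j+1)/2}/A$. As features, take an orthonormal basis of each $H_j$, multiplied by $\lambda_j$. Their squared norms sum to at most $n$. By \eqref{eq:primal},
\[
\|t\|_\Phi\le\Big(\sum_{j<J}\omega_j^2/\lambda_j^2\Big)^{1/2}+\omega_J=\frac{A}{\sqrt n}+\omega_J.
\]
Now let $\omega_j\downarrow w_{2^j-1}$. The remaining claims follow because a bounded set is totally bounded exactly when $w_k\to0$, and by choosing $2^J\asymp n$. \qed

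\subsection{Proof of Theorem~\ref{thm:minimax}}

(a) We construct one test for each scale and combine the tests in the manner of Lepski \cite{Lepski}. For $j\in\mathbb Z$, put $r_j:=2^j$ and $M_j:=M_p(\cF,r_j)$. Since $\cF$ is convex and contains $0$, the function $M_p(\cF,\cdot)$ is non-increasing.

Let $K_j:=\{f/r_j:f\in\cF,\ \|f\|=r_j\}$. If $K_j$ is empty, put $Q_j:=0$. Otherwise $M_j\ge8$, by repeating one function. Apply Lemma~\ref{lem:alt} to $K_j$ with moment bound $1$, $\delta=M_j+1$ and $\delta'=M_j+2$. Alternative (ii) and Lemma~\ref{lem:select} would contradict the maximality of $M_j$, so (i) holds. Dividing the features by $r_j$, we get a dictionary with
\[
\sum_i\|\phi_i\|^p\le\tfrac54M_j/r_j^p.
\]
Let $Q_j$ be its function $Q_\Phi$. Any $f\in\cF$ of norm at least $r_j$ can be shrunk within $\cF$ to norm $r_j$. In both cases, therefore,
\begin{equation}\label{eq:test}
f\in\cF,\quad Q_j(f)\le1\quad\Longrightarrow\quad\|f\|<r_j.
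\end{equation}

Let $m$ be the centred version of the observed regression function $\Exp[Y|X]$, and define
\[
A_j:=\{f\in\cF:\ Q_i(m-f)\le1\text{ for all }i\ge j\}.
\]
These compact sets are nested, and they equal $\cF$ for large $j$. Let $\hat f$ be a point common to all the non-empty ones. This rule uses none of $\eta_p,V,\epsilon$.

Given $\epsilon$, choose $j$ with $\epsilon\le r_j<2\epsilon$. If $g\in A_j$, then also $\hat f\in A_j$. In that case $(\hat f-g)/2\in\cF$, and $Q_j((\hat f-g)/2)\le1$ because $Q_j$ is convex and even. By \eqref{eq:test}, $\|\hat f-g\|<2r_j<4\epsilon$.

Failure is thus confined to the measurable event $g\notin A_j$. Since $m-g$ is the projection of $\sqrt Vu$ onto $\cH_X$, Markov's inequality gives
\[
\Pr\{g\notin A_j\}\le\sum_{i\ge j}\EE Q_i(m-g)
\le\frac54\,\eta_pV^{p/2}\sum_{i\ge j}\frac{M_i}{r_i^p}
\le\frac54\cdot\frac43\,\kappa(\epsilon)\le2\kappa(\epsilon).
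\]

(b) We may assume $M:=M_p(\cF,\epsilon)>0$. Take $f_1,\dots,f_M$ as in its definition, and put $\delta:=\min\{1,\kappa(\epsilon)/9\}$. With probability $\delta$, let $\xi=\pm f_J/\sqrt V$ with a uniform index and a fair sign. Otherwise let $\xi=0$. Then $\|\xi\|\le1$ and, for unit $v$,
\[
\EE\ip\xi v^p\le\frac{8\delta\epsilon^p}{MV^{p/2}}\le\frac89\,\eta_p.
\]
Use the construction of Section~\ref{app:swap}. The two exchanged pairs have the causal functions $\sqrt V\xi'$ and $\sqrt V\xi$, both in $\cF$. With probability at least $\delta/2$, we have $\xi'\ne0$ and $\ip{\xi}{\xi'}\le0$. The two functions are then at distance at least $\epsilon$, so no output is closer than $\epsilon/2$ to both. Hence every rule fails with probability at least $\delta/4$ in some model. \qed

\end{document}
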